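# The Window of Agreement: How Polarization Limits Truthful Flagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a platform learn from partisan users which posts are toxic and which are merely disagreeable? We study all flagging mechanisms that use no payments and make honest reporting a dominant strategy, including those that link decisions across posts. Users trade off toxicity against slant linearly, with weight $\alpha$ on slant. If they disagree along one ideological line and have no idiosyncratic tastes, every such mechanism obeys a sharp bound: the effect of toxicity on a post's survival probability, integrated over slants, is at most $2(1-\alpha)/\alpha$. The bound needs no prior and holds for any number of users and posts. When the platform can choose what replaces a removed post, we find the mechanisms that maximize the average effect. With a single-peaked density of slants, it is optimal to remove a post exactly when both camps flag it. With any atomless distribution, the optimum polices two intervals of slants. Additional fault lines and uncoordinated idiosyncratic tastes relax the bound.

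## 1 Introduction

> "With equal, nay with greater reason, a body of men are unfit to be both judges and parties at the same time."
>
> — James Madison, *The Federalist*, No. 10 (1787)

Platforms rely on users to report abuse, and those users are often parties to the dispute they are asked to judge. A flag may mean that a post is toxic. It may also mean that the post comes from the other side.

Bao and Liu (2025) show why the distinction matters. Their readers put weight $\alpha$, called affective polarization, on ideology and weight $1-\alpha$ on toxicity. Even a filter that recognizes toxicity perfectly can discourage civil speech by the minority. They warn that reliance on flags adds a further danger, and call for incentive-compatible systems that recover the intent behind negative reactions. They leave the design of such systems open.

There is reason for optimism. The two camps have opposite biases, so their honest evaluations together reveal toxicity exactly. The platform also makes millions of decisions and can link them through flag budgets, rankings, or reputations. Under Bayesian incentives with independent types, linking can substitute for money (Jackson and Sonnenschein, 2007).

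We determine what these tools achieve when honesty must be a dominant strategy and no payments are made. We keep Bao and Liu's linear preferences and let posts vary in the degree of their slant. In the baseline model, users disagree along a single line and have no idiosyncratic tastes. The platform may know every user's ideology and may link its decisions in any way.

Two results emerge. First, truthful flagging has a fixed capacity. Call the drop in a post's survival probability caused by its toxicity the *toxicity penalty*. The area under this penalty, plotted against the post's slant, never exceeds $2(1-\alpha)/\alpha$. This is the length of the *window of agreement*, the range of slants on which both camps would remove a toxic post of their own accord. A mechanism can move or spread its enforcement, but it cannot increase the total. If users differ in polarization, only the least polarized member of each camp enters the bound.

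Second, simple rules maximize the average penalty, provided the platform can choose the content that replaces a removed post. If slants have a single-peaked density, it is optimal to remove a post when someone in each camp flags it. With a common $\alpha$, we also find the optimum for every atomless distribution of slants. Perfect moderation is possible when posts take only two ideological positions. When posts fill the unit interval between those positions, it is possible if and only if $\alpha\le 2/3$.

Three extensions mark the limits of these findings. With several ideological dimensions, capacity can grow in proportion to the number of distinct viewpoints. With idiosyncratic tastes, a large uncoordinated crowd can identify toxicity, but anonymous mechanisms favor the majority even when content supply is symmetric. Finally, creators who can adjust their slant cheaply can evade any truthful mechanism that spares civil posts.

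The paper relates to three literatures. The first concerns the economics of moderation. Liu, Yildirim, and Zhang (2022) and Bao and Liu (2025) take the detection technology as given. Chang, Segura, and Zhang (2024) compare procedures for resolving disputes over content. We derive the moderation intensity that partisan reports can support.

The second concerns bridging systems, which seek agreement across ideological lines (Wojcik et al., 2022) and are exposed to coordinated manipulation (Selvam et al., 2026). The closest paper is Gamba et al. (2026), which uses the same linear form of utility. They show that ratings do not identify quality when ideologies are unknown. They also show that ranking from the median viewpoint is strategyproof when users can only imitate other ideologies. Our obstacle remains when ideologies are known. We allow arbitrary misreports, and we establish when bridging is optimal among all truthful mechanisms.

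The third concerns mechanism design without money. Kattwinkel et al. (2026) study Bayesian elicitation from factions whose preferences are fully opposed. Hortala-Vallve (2010) shows that linked mechanisms satisfying unanimity on an unrestricted domain cannot respond to preference intensities. Without unanimity, truthful rules can use intensities and can gain from doing so (Barberà, Bogomolnaia, and van der Stel, 1998; Filos-Ratsikas and Miltersen, 2014). We assume neither unanimity nor smoothness, and obtain a sharp quantitative bound. The proof starts from two known devices: convexity of indirect utility (Rochet, 1987), and comparison of cross-derivatives (Laffont and Maskin, 1980; Barberà et al., 1998). The posted-price result of Hagerty and Rogerson (1987) is a one-good antecedent.

Section 2 sets up the model, Section 3 gives the main results, and Section 4 presents the extensions. Section 5 concludes.

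## 2 Model

A platform must decide on $m$ posts. Post $j$ has a slant $h_j\in\mathbb R$ and a toxicity $t_j\in\{0,1\}$. The platform observes neither. It consults $n$ raters, divided into nonempty camps $A$ and $B$. Let $\sigma_r=1$ if rater $r$ is in $A$, and $\sigma_r=-1$ if she is in $B$.

### 2.1 Content Consumption

The attention freed by a removal goes to replacement content. This content has slant $h_0$ and imposes a nuisance $c\ge0$, as an advertisement might. Rater $r$'s value of keeping post $j$ is

$$u_{rj}=\underbrace{\alpha_r\sigma_r(h_j-h_0)}_{\text{horizontal}}+\underbrace{(1-\alpha_r)(c-t_j)}_{\text{vertical}},\qquad \alpha_r\in(0,1).\tag{1}$$

Up to a constant, the systematic utility of Bao and Liu is the case of a common $\alpha$, slants $h_j=\pm\frac12$, and $h_0=c=0$. Idiosyncratic shocks appear in Section 4.2.

Rater $r$ regards toxicity as equivalent to $\theta_r=(1-\alpha_r)/\alpha_r$ units of unfavorable slant. Define

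$$\theta_A=\max_{r\in A}\theta_r,\qquad \theta_B=\max_{r\in B}\theta_r,\qquad L=\theta_A+\theta_B.$$

With a common $\alpha$, we write $\theta=(1-\alpha)/\alpha$, so that $L=2\theta$.

### 2.2 Flagging and Moderation

The platform announces $h_0$ and $c$. Our upper bounds hold for all values of these parameters, including values that differ across posts. Each rater then reports a vector $u_r\in\mathbb R^m$.

A *mechanism* is a Borel map $S:(\mathbb R^m)^n\to[0,1]^m$. Here $S_j(U)$ is the survival probability of post $j$ at the profile $U=(u_1,\dots,u_n)$. Rater $r$ receives $u_r\cdot S$. The mechanism may be tailored to the raters' camps, their polarization, and the distribution of content.

Fix the attributes of all other posts and suppose reports are honest. The *toxicity penalty* at slant $h$ is

$$g(h)=S_j\big|_{h_j=h,\ t_j=0}-S_j\big|_{h_j=h,\ t_j=1}.$$

To rank mechanisms, we assume that posts are independent and that each slant has distribution $F$, independently of toxicity. The *moderation intensity* $\beta$ is $\mathbb E[g(h_j)]$, averaged over posts. It equals the removal rate of toxic posts minus that of civil posts. When civil posts are never removed, it is Bao and Liu's $\beta$.

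One could instead let $S_j$ be a reach between $0$ and $\Lambda$, subject to joint constraints such as fixed total attention. The upper bounds in Propositions 1–3 are then multiplied by $\Lambda$.

### 2.3 Equilibrium Concept

A mechanism is *truthful* if honest reporting is dominant:

$$u_r\cdot S(u_r,u_{-r})\ge u_r\cdot S(u_r',u_{-r})\qquad\text{for all }r,\ u_r,\ u_r',\ u_{-r}.\tag{2}$$

Equivalently, honesty is optimal whatever a rater believes about the other reports. The upper bounds in Propositions 1–3 also cover dominant strategies with richer messages, such as labels for the reason behind a flag. This remains true if raters observe slant and toxicity separately (Appendix A.6).

We say that rater $r$ *flags* post $j$ if $u_{rj}<0$. A rule that decides each post from its own flags is truthful if additional flags never help the post. The *bridging rule* removes a post when at least one member of each camp flags it. The *veto rule* removes it when anyone does.

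Many truthful mechanisms link posts. For example, a randomly chosen rater may remove her ten least favorite posts, or the raters may vote on a package of removals.

## 3 Analysis

Two benchmarks separate the problem of information from the problem of incentives. All proofs are in the Appendix.

**Lemma 1 (Sincere Reports and Bridging).**

*(a) The honest reports of any two raters from opposite camps determine the toxicity of every post.*

*(b) With $c=0$, the bridging rule never removes a civil post. It removes a toxic post if and only if $h_0-\theta_B<h_j<h_0+\theta_A$.*

Without incentive constraints, the platform could therefore set $g=1$ at every slant. Bridging does so only on a window of length $L$. Outside the window, one camp likes the post's politics enough to excuse its tone.

It is natural to try a bargain in which each camp gives up its own toxic posts in return for the other's. Our main result shows that no bargain enlarges the window.

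**Proposition 1 (Window of Agreement).** *Let valuations be given by (1). For every truthful mechanism, every $n$ and $m$, every post, and all attributes of the other posts, $0\le g\le1$ and*

$$\int_{-\infty}^{\infty}g(h)\,dh\ \le\ \theta_A+\theta_B.$$

*The bridging rule with $c=0$ attains equality.*

For intuition, take one rater per camp and a common $\alpha$. Truthfulness implies that a rater's marginal influence on a post is unchanged when a multiple of her report is added to her opponent's. We may therefore measure $A$'s influence as if $B$ had reported $u_A+u_B$. That report does not depend on slant. Against a fixed report, $A$ can move the survival probability from zero to one only once. Each camp thus has one unit of influence to spend on the entire spectrum.

For a smooth mechanism, the argument reduces to the identity

$$-\frac{\partial}{\partial t_j}S_j(u_A,u_B)=\theta\,\frac{\partial}{\partial h_j}\Big[S_j(u_A,u_A+u_B)-S_j(u_A+u_B,u_B)\Big].$$

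The bracket lies in $[-1,1]$, so integration gives $2\theta$. The Appendix removes smoothness. It also shows that the members of a camp share a single unit of influence, however much they differ in polarization.

Proposition 1 restricts the neutral policy of Bao and Liu, which imposes the same penalty $\beta$ at every slant. On a unit interval of slants, truthful flags can support that policy only if $\beta\le2(1-\alpha)/\alpha$. On an unbounded interval, they can support only $\beta=0$.

We next ask where the platform should spend its capacity.

**Proposition 2 (Optimal Flagging).** *Let $\beta^*$ be the supremum of $\beta$ over truthful mechanisms and replacement content. The following hold for every $n$ and $m$.*

*(a) If $F$ has a density, then $\beta^*\le\sup\{F(E):E\text{ has Lebesgue measure }L\}$. If the density is single-peaked, then*

$$\beta^*=\max_{a}F\big([a,a+L]\big).$$

*In that case the bridging rule, with $c=0$ and a suitable $h_0$, attains $\beta^*$ and removes no civil post.*

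*(b) If raters have a common $\alpha$, then for every $F$,*

$$\beta^*\le\max_{a,a'}F\big([a,a+\theta]\cup[a',a'+\theta]\big).$$

*If $F$ is atomless, equality holds, and the veto rule with suitable $h_0$ and $c$ attains it.*

Suppose slants are uniform on $[-\frac12,\frac12]$ and $\alpha$ is common. Then

$$\beta^*=\min\left\{1,\frac{2(1-\alpha)}{\alpha}\right\}.$$

Moderation is perfect up to $\alpha=2/3$. Its intensity falls to $1/2$ at $\alpha=0.8$ and to $2/9$ at $\alpha=0.9$.

Part (b) covers content that clusters at two poles. The platform makes removal unpleasant enough that each camp tolerates a civil post at the opposite pole but flags a toxic one. If the only slants are $\pm\frac12$, the veto rule with $h_0=0$ and $c=1/(2\theta)$ moderates perfectly at every $\alpha$. Once slants vary within a pole, a strongly slanted civil post can be as unwelcome as a milder toxic one. The veto rule then removes the most extreme civil posts as well.

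## 4 Extension

We vary the number of ideological dimensions, the source of disagreement among raters, and the behavior of creators. Throughout this section, $\alpha$ is common.

### 4.1 Cross-Cutting Cleavages

Let slants be standard Gaussian vectors in $\mathbb R^d$. In (1), replace $\sigma_r(h_j-h_0)$ by $\ell_r\cdot(h_j-h_0)$, where the unit vector $\ell_r$ is the rater's viewpoint. For $d=1$, Proposition 1 gives $\beta\le2\theta/\sqrt{2\pi}$ at every $n$.

**Proposition 3 (Many Fault Lines).** *Let $d\ge2$.*

*(a) Every truthful mechanism has $\beta\le n\theta/\sqrt{2\pi}$.*

*(b) Suppose the raters form $n/2$ opposed pairs on distinct axes. Set $h_0=0$ and $c=0$, and remove posts flagged by a strict majority. No civil post is removed, and $\beta=n\theta/\sqrt{2\pi}-O(\theta^2)$ as $\theta\to0$ with the axes fixed. If $d=2$ and the axes are evenly spaced, then $\beta\to1$ as $n\to\infty$ with $\alpha$ fixed.*

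Every new axis brings a pair of raters who are nearly indifferent to the politics of a new set of posts. The baseline limit arises because all disagreements are aligned.

### 4.2 Idiosyncratic Tastes and Neutrality

Return to one dimension. Add to (1) i.i.d. shocks $\varepsilon_{rj}$, independent of content, with a symmetric and everywhere positive density. Let the camps have sizes $n_A>n_B$. A mechanism is *anonymous* if permuting the reports leaves its outcome unchanged.

**Proposition 4 (The Cost of Anonymity).**

*(a) Let $c=0$, and let $f_i$ be the share of camp $i$ that flags a post. Removing the post when $f_A+f_B>1+n_B^{-1/4}$ is truthful, and $\beta\to1$ as $n_B\to\infty$.*

*(b) Suppose $F$ has a finite mean and a density symmetric about $h_0$. Every anonymous truthful mechanism is either constant almost everywhere or satisfies*

$$\mathbb E\sum_j(h_j-h_0)S_j>0.$$

Shocks make flag rates informative about the strength of each camp's reaction. Part (a) uses this information, but it requires the platform to know affiliations and weight the camps equally.

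Under part (b), the gap between the camps' expected systematic payoffs is $2\alpha$ times the displayed quantity. It is zero without moderation. The redistribution toward the majority found by Bao and Liu therefore arises here under every nontrivial anonymous truthful mechanism.

The escape in part (a) also requires that raters act alone. Suppose a mechanism never lets a camp raise its expected systematic payoff by adding a common vector to its members' reports. Averaging over shocks then gives a truthful mechanism with two raters, and the baseline bounds apply again.

### 4.3 Creators Who Choose Their Slant

Return to the baseline raters. A toxic creator with view $z$ may post at slant $h$ for a cost $\kappa|h-z|$, where $\kappa>0$. She loses one unit if her post is removed. Creators choose simultaneously.

**Proposition 5 (Evasion).** *Under any truthful mechanism that never removes civil posts, the infimum of a toxic creator's expected loss is at most $\sqrt{\kappa L}$, whatever the other creators do. Under the bridging rule with $c=0$ and $\kappa L<2$, every toxic creator inside the window moves to its nearest edge, and no post is removed.*

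In the second case, moderation leaves the amount of toxicity unchanged and pushes it away from the center. This is an additional way for an evenhanded rule to polarize content creation.

## 5 Conclusion

When raters disagree only along one line, truthful flagging has a capacity set by the least polarized member of each camp. More raters, more detailed reports, and links across posts do not increase it.

The results point to other instruments. A platform can recruit less polarized raters, or raters whose disagreements cut across one another. It can also estimate a post's slant and commit to replacing it with civil content of similar slant. The distribution $F$ then describes only the estimation error, and a narrow window may suffice.

The bounds depend on dominant strategies, linear payoffs, bounded reach, and the absence of payments. Mechanisms that rely on raters' beliefs may do better. We also leave open the exact optimum when polarization differs across raters and slants have several peaks.

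## Appendix

### A.1 Preliminaries

Fix a truthful mechanism and a post $j$. Let $e$ be the $j$th unit vector of $\mathbb R^m$, and write $\partial_{rk}=\partial/\partial u_{rk}$. For $b\in\mathbb R^n$, put $\vec b=(b_1e,\dots,b_ne)$. In particular, $\vec 1=(e,\dots,e)$.

*Monotonicity.* Adding two instances of (2) gives

$$(u_r'-u_r)\cdot\big(S(u_r',u_{-r})-S(u_r,u_{-r})\big)\ge0.\tag{A1}$$

Hence $S_j$ is nondecreasing in each $u_{rj}$, and $0\le g\le1$. By (A1), adding $d+\eta e$ to one report, with $\eta>0$, lowers $S_j$ by at most $\|d\|_1/\eta$. Changing reports one at a time, we obtain

$$S_j(U+D-\eta\vec1)-\eta\ \le\ S_j(U)\ \le\ S_j(U+D+\eta\vec1)+\eta\qquad\text{if }\|D\|_1\le\eta^2.\tag{A2}$$

*Convexity.* The function $V_r(U)=u_r\cdot S(U)=\sup_{u'}u_r\cdot S(u',u_{-r})$ is convex, Lipschitz, and positively homogeneous in $u_r$, with subgradient $S(U)$. Thus $S=\nabla_rV_r$ almost everywhere and as distributions. In particular, multiplying a report by a fixed positive constant leaves $S$ unchanged almost everywhere.

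*Influence.* Define

$$W_r(U)=S_j(e,u_{-r})-S_j(-e,u_{-r}),$$

which depends only on $u_{-r}$. By (2), the reports $e$ and $-e$ respectively maximize and minimize $S_j$, so $0\le W_r\le1$. For $h>0$, (2) also gives $S_j(u_r+he,u_{-r})\ge S_j(e,u_{-r})-\|u_r\|_1/h$, and similarly for $-e$. Therefore

$$\lim_{h\to\pm\infty}S_j(u_r+he,u_{-r})=S_j(\pm e,u_{-r}).\tag{A3}$$

*Smoothing.* Let $D_\eta$ be a random profile with a smooth density supported in $\{\|D\|_1\le\eta^2\}$. Put

$$S^\eta(U)=\mathbb E\,S_j(U+D_\eta),\qquad \pi_r=\partial_{rj}S_j,\qquad \pi_r^\eta=\partial_{rj}S^\eta.$$

Here $\pi_r$ is a nonnegative distribution and $\pi_r^\eta$ is a nonnegative smooth function. For $y_0<y_1$, (A2) gives

$$S_j(U+y_1\vec1)-S_j(U+y_0\vec1)\le2\eta+\sum_r\int_{y_0-\eta}^{y_1+\eta}\pi_r^\eta(U+y\vec1)\,dy.\tag{A4}$$

When $b_r\ne0$, let $T_{r,b}$ be the linear map that keeps $u_r$ and replaces each other report $u_s$ by $u_s-(b_s/b_r)u_r$.

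**Lemma 2 (One Unit of Influence).**

*(a) For $s\ne r$ and $\lambda\in\mathbb R$, the distribution $\pi_r$ is invariant under $u_s\mapsto u_s+\lambda u_r$.*

*(b) If $b_r\neq0$, then for every $U$,*

$$|b_r|\int_{\mathbb R}\pi_r^\eta(U+h\vec b)\,dh=\mathbb E\,W_r\big(T_{r,b}(U+D_\eta)\big)\le1.$$

*(c) For almost every $U$, $\ \sum_rW_r(T_{r,1}U)\le1$.*

*Proof.* (a) From $S=\nabla_sV_s$ we get $\partial_{sk}S_j=\partial_{sj}S_k$. From $V_r=u_r\cdot S$ we get $\sum_ku_{rk}\partial_{rj}S_k=\partial_{rj}V_r-S_j=0$. Hence, as distributions,

$$\sum_ku_{rk}\,\partial_{sk}\pi_r=\sum_ku_{rk}\,\partial_{rj}\partial_{sj}S_k=\partial_{sj}\Big(\sum_ku_{rk}\,\partial_{rj}S_k\Big)=0.$$

The vector field on the left generates the stated volume-preserving maps.

(b) The map $T=T_{r,b}$ is a composition of the maps in (a). It sends $\vec b$ to the profile with $b_re$ in position $r$ and zero elsewhere. The derivative of $S_j\circ T$ in direction $\vec b$ is therefore $b_r\,\pi_r\circ T=b_r\pi_r$. Smoothing gives

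$$b_r\pi_r^\eta(U+h\vec b)=\frac{d}{dh}\,\mathbb E\,S_j\big(T(U+D_\eta+h\vec b)\big).$$

On the right, only rater $r$'s report varies with $h$. Integrate and apply (A3).

(c) We have $\sum_r\pi_r^\eta(U+h\vec1)=\frac{d}{dh}S^\eta(U+h\vec1)$, whose integral is at most one. By (b), $\mathbb E\sum_rW_r(T_{r,1}(U+D_\eta))\le1$. Let $\eta\to0$. ∎

The profiles generated by (1) lie in a null set. The next lemma lets us work on that set.

**Lemma 3 (Continuity along Lines).** *Suppose every $b_r$ is nonzero. For every $U$ and $y_0<y_1$,*

$$\begin{aligned}&\int_{\mathbb R}\big[S_j(U+h\vec b+y_1\vec1)-S_j(U+h\vec b+y_0\vec1)\big]\,dh\\ &\qquad\le\liminf_{\eta\to0}\sum_r\frac1{|b_r|}\int_{y_0}^{y_1}\mathbb E\,W_r\big(T_{r,b}(U+y\vec1+D_\eta)\big)\,dy.\end{aligned}\tag{A5}$$

*Moreover, for almost every $h$, the function $S_j$ on $(\mathbb R^m)^n$ is continuous at $U+h\vec b$.*

*Proof.* Apply (A4) at $U+h\vec b$, integrate over $h\in[-N,N]$, and use Lemma 2(b). The term $2\eta$ and the two extra intervals in $y$ contribute at most $4N\eta+2\eta\sum_r|b_r|^{-1}$. Let $\eta\to0$ and then $N\to\infty$. This proves (A5).

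Since $W_r\le1$, (A5) shows that

$$S_j(U+h\vec b+\eta\vec1)-S_j(U+h\vec b-\eta\vec1)$$

has integral at most $2\eta\sum_r|b_r|^{-1}$ in $h$. It is nonnegative and decreases as $\eta\downarrow0$, so it tends to zero for almost every $h$.

Fix such an $h$ and put $P=U+h\vec b$. By (A2), all values of $S_j$ within distance $\eta^2$ of $P$ lie between $S_j(P-\eta\vec1)-\eta$ and $S_j(P+\eta\vec1)+\eta$. Continuity follows. ∎

### A.2 Proofs of Lemma 1 and Proposition 1

Divide rater $r$'s valuations by $1-\alpha_r$. This change of units preserves truthfulness and gives

$$u_{rk}=b_r(h_k-h_0)+c-t_k,\qquad b_r=\sigma_r/\theta_r.$$

*Lemma 1.* Two such equations with different $b_r$ determine $t_k$. With $c=0$, someone in $A$ flags post $k$ exactly when $h_k-h_0<\theta_At_k$. Someone in $B$ flags it exactly when $h_k-h_0>-\theta_Bt_k$. ∎

*Proposition 1.* Merge raters with the same $b_r$ by giving them a common report. The merged mechanism is truthful: if they switch to a false report one at a time, each switch weakly lowers their common payoff. We may thus assume $b_1>\dots>b_n$.

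**Step 1: reduction to influence.** Let $x,v\in\mathbb R^m$ have entries $x_k=h_k-h_0$ and $v_k=c-t_k$ for $k\neq j$. Set $x_j=-h_0$ and $v_j=c$. Put $U=(b_rx+v)_r$ and $v(y)=v+ye$. The honest profile is $U+h_j\vec b-t_j\vec1$. So the left side of (A5), with $y_0=-1$ and $y_1=0$, is $\int g$.

In $T_{r,b}(U+y\vec1)$, each rater $s\ne r$ reports $(1-b_s/b_r)v(y)$. Let $w_r(y)$ be the value of $W_r$ at this profile.

**Step 2: only signs matter.** Fix $r$ and nonzero numbers $(\lambda_s)_{s\ne r}$. Freezing $r$'s report at $e$ or at $-e$ leaves a truthful mechanism for the other raters. Apply Lemma 3 to these two mechanisms, with slopes $\lambda_s$. It follows that $W_r$ is continuous at $(\lambda_sv(y))_{s\ne r}$ for almost every $y$.

Both mechanisms are also invariant almost everywhere under positive rescaling of reports. Hence, for any two fixed vectors $\lambda,\lambda'$ with the same signs,

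$$W_r\big((\lambda_sv(y))_{s\ne r}\big)=W_r\big((\lambda_s'v(y))_{s\ne r}\big)\qquad\text{for almost every }y.$$

Continuity, bounded convergence, and (A5) now give

$$\int g\le\sum_r\theta_r\int_{-1}^0w_r(y)\,dy.\tag{A6}$$

**Step 3: each camp has one unit.** Consider the profile in which rater $s$ reports $s\,v(y)$, for $s=1,\dots,n$. Under $T_{r,1}$, rater $s\ne r$ reports $(s-r)v(y)$. By Step 2, for almost every $y$, each $W_r\circ T_{r,1}$ is continuous at this profile. Lemma 2(c) therefore holds there:

$$\sum_{r=1}^nW_r\big(((s-r)v(y))_{s\ne r}\big)\le1.$$

For $r\in A$ we have $b_r>0$, so $1-b_s/b_r$ has the sign of $s-r$. The $r$th term then equals $w_r(y)$ for almost every $y$, by Step 2. All terms are nonnegative, so $\sum_{r\in A}w_r(y)\le1$.

For $r\in B$, the number $1-b_s/b_r$ has the sign of $r-s$. The same argument with reports $-s\,v(y)$ gives $\sum_{r\in B}w_r(y)\le1$.

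Substituting in (A6) yields $\int g\le\theta_A+\theta_B$. Lemma 1(b) gives equality for the bridging rule. ∎

### A.3 Proof of Proposition 2

(a) Condition on the other posts. Subject to $0\le g\le1$ and $\int g\le L$, the integral $\int g\,dF$ is maximized by the indicator of a highest-density set of measure $L$. For a single-peaked density, this set can be taken to be an interval $[a,a+L]$. By Lemma 1(b), bridging with $c=0$ and $h_0=a+\theta_B$ attains its mass.

(b) Merge each camp into one rater.

**Step 1: thresholds independent of the other camp.** Let $X=\partial_{Aj}\partial_{Bj}S_j$. Since $X=\partial_{Bj}\pi_A$, Lemma 2(a) shows that $X$ is invariant under $u_B\mapsto u_B+\lambda u_A$. Likewise, it is invariant under $u_A\mapsto u_A+\lambda u_B$. These maps generate $SL_2(\mathbb R)$, which contains $J(u_A,u_B)=(-u_B,u_A)$.

The function $R=S_j+S_j\circ J$ thus satisfies

$$\partial_{Aj}R=\pi_A+\pi_B\circ J\ge\pi_A,\qquad \partial_{Bj}\partial_{Aj}R=X-X\circ J=0.$$

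Fix the reports on the other posts, and let $\rho_A=\partial_{Aj}\,\mathbb E\,R(U+D_\eta)$. Then $\rho_A$ depends only on $u_{Aj}$, and $\pi_A^\eta\le\rho_A$.

Write $W_A$ and $W_B$ as functions of the opponent's report. By (A3), $\int\rho_A$ is an average of $W_A(z)+W_B(-z)$ against a density in $z$. By Lemma 2(c), this average is at most one. Symmetrically, $\pi_B^\eta\le\rho_B(u_{Bj})$ for a function with $\int\rho_B\le1$.

Insert these bounds in (A4). Since $u_{Aj}$ and $u_{Bj}$ are affine in $h$ with slopes $\pm1/\theta$, an affine change of variables in each integral gives

$$g(h)\le2\eta+\min\{1,\ \mu([h-\theta_\eta,h])\},\qquad\theta_\eta=(1+2\eta)\theta.\tag{A7}$$

Here $\mu$ is an atomless measure of mass at most two. Adding mass if necessary, assume its mass is exactly two.

**Step 2: two intervals.** We use systematic sampling (Madow, 1949). Let $G(a)=\mu((-\infty,a])$, and let $\xi$ be uniform on $(0,1)$. Using generalized inverses, put $a=G^{-1}(\xi)$ and $a'=G^{-1}(\xi+1)$. An interval $I$ contains at least one of these points with probability $\min\{1,\mu(I)\}$. By (A7) and Fubini's theorem,

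$$\int g\,dF\le2\eta+\mathbb E\,F\big([a,a+\theta_\eta]\cup[a',a'+\theta_\eta]\big).$$

For each $\eta$, choose a pair whose mass is at least this expectation. As $\eta\to0$, pass to a subsequence along which both points converge in $[-\infty,\infty]$. An interval that escapes to infinity has vanishing mass. The remaining intervals converge to closed intervals of length $\theta$, whose union has at least the limiting mass. This proves the bound. The same compactness argument shows that the maximum exists.

**Step 3: attainment.** The veto rule keeps a post exactly when $|h_j-h_0|\le\theta(c-t_j)$. For $c\ge1$, its penalty is the indicator of

$$\theta(c-1)<|h-h_0|\le\theta c.$$

Up to endpoints, any two non-overlapping intervals of length $\theta$ arise in this way. Two overlapping intervals are covered by two adjacent ones. Endpoints have no mass when $F$ is atomless. ∎

### A.4 Proof of Proposition 3

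(a) Normalize as in A.2 and condition on the other posts. Apply (A4) with $y_1-y_0=1$, and take expectations over $h_j$.

In the $r$th term, integrate first along the direction $\ell_r$. Along that direction, reports move with slopes $b_s=\ell_s\cdot\ell_r/\theta$, so $b_r=1/\theta$. Lemma 2(b) bounds the line integral of $\pi_r^\eta$ by $\theta$. The conditional density on the line is at most $1/\sqrt{2\pi}$. Hence

$$\beta\le2\eta+(1+2\eta)\,n\theta/\sqrt{2\pi}.$$

Let $\eta\to0$.

(b) At most one member of a pair $\pm\ell$ flags a civil post. At least one flags a toxic post, and both do exactly when $|\ell\cdot h|<\theta$. So $\beta$ is the Gaussian measure of a union of $n/2$ slabs.

Each slab has measure $2\theta/\sqrt{2\pi}+O(\theta^3)$, and each pairwise intersection has measure $O(\theta^2)$. The Bonferroni inequalities give the expansion. For evenly spaced axes in the plane, $\min_r|\ell_r\cdot h|\le\|h\|\sin(\pi/n)\to0$, so $\beta\to1$. ∎

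### A.5 Proofs of Propositions 4 and 5

*Proposition 4(a).* The rule decides posts separately and is monotone in flags, so it is truthful. Let $\Phi$ be the distribution function of a shock, and measure slant from $h_0$. Given a post's attributes, $f_A+f_B$ has variance at most $1/(2n_B)$ and mean

$$\Phi\big(-\alpha h+(1-\alpha)t\big)+\Phi\big(\alpha h+(1-\alpha)t\big).$$

This mean equals one if $t=0$ and exceeds one if $t=1$. Chebyshev's inequality and bounded convergence give $\beta\to1$.

*Proposition 4(b).* Let $h$ now denote the vector of slants measured from $h_0$. Let $M(k)=\mathbb E[h\cdot S]$ when raters $1,\dots,k$ belong to $A$ and the rest to $B$. Anonymity and the symmetry of $h$ give $M(n-k)=-M(k)$.

Moving rater $k$ from $B$ to $A$ adds $2\alpha h$ to her report. Let $S^-$ and $S^+$ be the outcomes before and after the move. By (A1), $h\cdot(S^+-S^-)\ge0$. Thus $M$ is nondecreasing, and $M(n_A)\ge0$.

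Suppose $M(n_A)=0$. Then $M(n_B)=0$, so $M(k)=M(k-1)$ for $k=n_A$. Almost surely, both incentive constraints behind (A1) bind. So $S^-$ is also a subgradient of $V_k$ at the report after the move.

Conditional on content, reports have an everywhere positive density, and $V_k$ is differentiable in $u_k$ almost everywhere. For almost every realization of $h$, therefore,

$$S(u_k+2\alpha h,u_{-k})=S(u_k,u_{-k})\qquad\text{for almost every }U.$$

The translations of $u_k$ that preserve $S$ almost everywhere form an additive group. By scale invariance, this group is a linear subspace. It contains $h$ almost surely, and $h$ has a density, so it is all of $\mathbb R^m$. Thus $S$ is independent of $u_k$ almost everywhere. By anonymity, it is constant almost everywhere. ∎

*Proposition 5.* Let $\bar g(h)$ be the creator's expected removal probability at slant $h$. Civil posts always survive, and Proposition 1 holds for every configuration of the other posts. Hence $\int\bar g\le L$.

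Let $q=\inf_h\{\bar g(h)+\kappa|h-z|\}$. Then $\bar g(h)\ge(q-\kappa|h-z|)_+$. Integration gives $q^2/\kappa\le L$.

Under bridging, a toxic post inside the open window is removed with certainty. Reaching the nearest edge costs at most $\kappa L/2<1$. ∎

### A.6 General Messages

Consider a mechanism with arbitrary messages in which every valuation in $\mathbb R^m$ has a dominant message, with a Borel selection of such messages. That selection defines a truthful direct mechanism $S$.

Raters might choose other dominant messages, using their separate knowledge of slant and toxicity. Inequality (A1) holds between any two dominant messages. Changing messages one rater at a time shows that the resulting survival probability at valuations $U$ lies between $S_j(U-\zeta\vec1)$ and $S_j(U+\zeta\vec1)$, for every $\zeta>0$.

The proofs of the upper bounds in Propositions 1–3 therefore apply with $[-1,0]$ replaced by $[-1-\zeta,\zeta]$. Letting $\zeta\to0$ gives the same bounds. ∎
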